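# THE SMOOTHNESS THRESHOLD FOR EFFICIENCY OF MAXIMUM PRODUCT OF SPACINGS ESTIMATES, WITH SHARP LOWER BOUNDS IN REGULAR UNIMODAL FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Hahn proved that the maximum product of spacings (MPS) estimator is consistent in every family of unimodal densities, and suggested that asymptotic normality should accompany consistency. We determine how far this holds in regular $d$-parameter families, that is, when the root density is continuously differentiable in $L^2$ and the information is nonsingular. Consistent MPS estimates are efficient if the derivative of the root density has modulus of continuity $o(t^{\gamma_d})$, where $\gamma_d=\max\{0,(d-4)/(d+4)\}$. In particular, a Lipschitz derivative suffices in every dimension. For $d\ge5$, the $o$ cannot be replaced by $O$, even for unimodal densities. For $d\ge5$ and each smaller Hölder exponent, we construct a regular unimodal family in which maximum likelihood is efficient at every interior point, while at almost every point the MPS error is at least of order $\sqrt{\log n/n}$ along a subsequence. No strongly consistent MPS estimate in a regular family has an error of larger order.

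*Key words and phrases:* Asymptotic efficiency, Hellinger differentiability, lower bound, rate of convergence, spacing, unimodal density.

## 1. Introduction

A narrow peak placed on an observation can make a likelihood arbitrarily large. The maximum product of spacings (MPS) method of Cheng and Amin (1983) and Ranneby (1984) sees only the mass of such a peak and ignores its height. Shao and Hahn (1999) used this stability to prove consistency without the domination conditions needed for the maximum likelihood estimate (MLE). Their Theorem 4.1 gives $L^1$ consistency in every family of unimodal densities. They also suggested that a consistent MPS estimate should have the same normal limit as the MLE. This paper finds the limits of that improvement.

Let $X_1,\dots,X_n$ be i.i.d. from $P=P_{\theta_0}$, where $\{P_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbf R^d$, has Lebesgue densities $f_\theta$ on $\mathbf R$. The order statistics cut the line into intervals $I_1,\dots,I_{n+1}$, numbered from left to right. Put

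$$R_n(\theta)=\sum_{j=1}^{n+1}\log\frac{P_\theta(I_j)}{P(I_j)}.\tag{1.1}$$

An *MPS estimate* is a statistic $\hat\theta_n$ with $R_n(\hat\theta_n)\ge\sup R_n-c_n$, for some constants $c_n\to0$.

Write $s_\theta=\sqrt{f_\theta}$, and let $\|\cdot\|$ be the norm of $L^2(\mathbf R)$. Following Bickel et al. (1993), call the family *regular* at an interior point $\theta_0$ if $\theta\mapsto s_\theta\in L^2$ has a continuous derivative $\dot s_\theta$ near $\theta_0$ and $\Gamma=4\int\dot s_0\dot s_0^T$ is nonsingular. Here the subscript $0$ stands for $\theta_0$. Then $2\dot s_0=\psi s_0$, where $\psi$ is the score and $P\psi=0$. An estimate is *efficient* if

$$\sqrt n(\hat\theta_n-\theta_0)=\Gamma^{-1}Z_n+o_P(1),\qquad Z_n=n^{-1/2}\sum_{i=1}^n\psi(X_i).$$

Efficiency of the MPS method in regular families turns out to be governed by the exponent

$$\gamma_d=\max\Big\{0,\frac{d-4}{d+4}\Big\}.\tag{1.2}$$

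If $\dot s$ has modulus of continuity $o(t^{\gamma_d})$, every consistent MPS estimate is efficient (Theorem 3.2). For $d\ge5$, efficiency can fail with modulus $O(t^{\gamma_d})$ (Theorem 4.2). For $d\ge5$ and modulus $O(t^\gamma)$, $0<\gamma<\gamma_d$, root-$n$ consistency can fail at almost every parameter of a unimodal family that satisfies the standard conditions for efficiency of the MLE (Theorem 4.1). The loss in this example is a factor $\sqrt{\log n}$, which matches the upper bound of Theorem 3.1.

A rough count explains (1.2). The shortest spacing has probability of order $n^{-2}$, so a peak of larger mass inside it raises (1.1) appreciably. To be sure of finding this spacing, the family must try about $n^2$ locations while $\theta$ ranges over a cube of side $n^{-1/2}$. Each location then receives a cube of side $\rho=n^{-1/2-2/d}$. On such a cube, a $\gamma$-Hölder derivative permits a peak of mass $\rho^{2+2\gamma}$. This exceeds $n^{-2}$ exactly when $\gamma<(d-4)/(d+4)$.

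Section 2 reviews earlier work and proves three lemmas on sums over spacings. Section 3 contains the upper bounds, and Section 4 the unimodal examples.

## 2. Remarks and lemmas on spacings

Further consistency theorems for the MPS method were given by Shao (2001). Asymptotic normality has been studied by Cheng and Amin (1983), Shao and Hahn (1994), Ghosh and Jammalamadaka (2001), Anatolyev and Kosenok (2005) and Ekström et al. (2020). For vector parameters, the closest results we know are Theorem 1 of Singh and Misra (2021) and, for nearest neighbour spacings, the work of Kuljus and Ranneby (2020). Both assume two or three pointwise derivatives in $\theta$, continuity in $x$, and domination conditions. Our sufficient condition has no pointwise requirement.

The programme of replacing Cramér's conditions by differentiability of $s_\theta$ is due to Le Cam (1970). The dimension also enters the likelihood theory of Ibragimov and Has'minskii (1981), through moment conditions for continuity of random fields. Moving peaks are a familiar source of counterexamples to maximum likelihood; see Ferguson (1982) and Le Cam (1990). Our peaks are aimed at the space between two observations, and they leave the MLE efficient.

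A *gap* of a finite point set is an interval $I=(x,y]$ between consecutive points. For a function $h$ of intervals, let $S(h)$ be the sum of $h$ over the gaps. For the sample, $S(h)=\sum_{j=2}^nh(I_j)$. Let $E^*$ denote expectation for a Poisson process with intensity $nP$. Its gaps have intensity

$$\Lambda(dx,dy)=n^2e^{-\tau}P(dx)P(dy),\qquad x<y,\quad \tau=\tau(I)=nP(I).$$

We write $\Lambda h=\int h\,d\Lambda$ and $S^\circ(h)=S(h)-\Lambda h$, and let $\|\cdot\|_p$ be the norm of $L^p(\Lambda)$. If $K$ is a half-line or the whole line, then

$$\Lambda\{I\subset K\}=nP(K)-1+e^{-nP(K)}.\tag{2.1}$$

For a scalar or vector function $e\in L^2(\mathbf R)$ set

$$[e](I)=\Big(\frac1{P(I)}\int_I|e|^2dx\Big)^{1/2}.$$

For fixed $I$ this is a seminorm in $e$, and $z_\theta(I):=P_\theta(I)/P(I)=[s_\theta](I)^2$.

**LEMMA 2.1.** *For each point $\xi$ and each measurable $G\ge0$,*

$$\int\frac{1\{\xi\in I\}}{P(I)}\,G(\tau)\,d\Lambda\le n\int_0^\infty G(t)e^{-t}dt.\tag{2.2}$$

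*Consequently $\Lambda\{\xi\in I\}\le1$ and, for $p>4$ and $\eta>0$,*

$$\|[e]\|_2\le\sqrt n\,\|e\|,\qquad \big\|[e]1\{\tau\ge\eta/n\}\big\|_p\le C_{p,\eta}\,n^{1-2/p}\|e\|.\tag{2.3}$$

PROOF. Apply the probability integral transform. The left endpoints of the intervals of length $t$ containing a given point form a set of measure at most $t$. This proves (2.2). Taking $G(t)=t/n$ gives the second assertion. Taking $G=1$ and integrating against $|e(\xi)|^2d\xi$ gives the $L^2$ bound. Finally, $[e]^p\le(n\|e\|^2/\tau)^{p/2-1}[e]^2$, so the $p$th power of the last norm is at most $(n\|e\|^2)^{p/2}\int_{\eta/n}^\infty t^{1-p/2}dt$. □

**LEMMA 2.2.** (Exponential inequality) *If $H>0$ is $\Lambda$-integrable, then*

$$E^*\prod_{\text{gaps }I}H(I)^{1/2}\le\exp\{\tfrac12\Lambda(H-1)\}.\tag{2.4}$$

*In particular, $E^*\exp\{\pm S^\circ(h)/a\}\le10$ whenever $\|h\|_\infty\le a$ and $\|h\|_2\le a$.*

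PROOF. Transform to $[0,1]$, and extend the process to a Poisson process $T_1<T_2<\cdots$ of rate $n$ on $(0,\infty)$. Put $H(x,y)=1$ for $y\ge1$, and $A(x)=\int_x^\infty H(x,y)ne^{-n(y-x)}dy$. The partial products of $\prod_jH(T_j,T_{j+1})/A(T_j)$ form a nonnegative martingale with mean one. Hence the full product has mean at most one. Also

$$E^*\prod_jA(T_j)=\exp\Big\{n\int_0^1(A-1)\,dx\Big\}=\exp\{\Lambda(H-1)\}.$$

The Cauchy–Schwarz inequality gives (2.4). For the last assertion take $H=e^{\pm2h/a}$, and use $e^{2t}-1-2t\le(e^2-3)t^2$ for $|t|\le1$. □

For a function $\Delta\ge0$ of intervals, define

$$\|\Delta\|_*=\inf\{a>0:\Lambda(\Delta-a)_+\le a\}.$$

This functional is monotone, homogeneous and countably subadditive. Moreover $\|\Delta\|_*\le\|\Delta\|_p$ for *every* $p\in[1,\infty]$, since $(t-a)_+\le t^pa^{1-p}$. We may therefore estimate the terms of a sum in different $L^p$ norms. This freedom is what yields the critical exponent itself.

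The next lemma uses the chaining with adaptive truncation of Ossiander (1987); see also Andersen et al. (1988). We write $\operatorname{osc}_Bh=\sup_{\theta,\theta'\in B}|h_\theta-h_{\theta'}|$, and $r_B$ for the side of a cube $B$.

**LEMMA 2.3.** *Let $n\ge9$, and let $B_0\ni\theta_0$ be a cube. Let $h_\theta(I)$ be continuous in $\theta\in B_0$, and vanish when $\theta=\theta_0$ or $\tau>\sqrt n$. Suppose that*

$$\|h_\theta-h_{\theta'}\|_2\le A|\theta-\theta'|,\qquad\|\operatorname{osc}_Bh\|_*\le Ar_B$$

*for all $\theta,\theta'\in B_0$ and all cubes $B\subset B_0$. Then, for the sample of size $n$,*

$$E\sup_{B_0}|S^\circ(h_\theta)|\le C_dAr_{B_0},\qquad \Pr\Big\{\max_{2\le j\le n}\sup_{B_0}|h_\theta(I_j)|>\tfrac14\Big\}\le C_dAr_{B_0}.$$

PROOF. An interval with $\tau\le\sqrt n$ has probability at most $1/3$. It therefore lies in one of two fixed half-lines of probability $2/3$. Splitting $h$ in two, we may assume that it is supported by the intervals in one of these half-lines, $K$. The law of the sample points in $K$ has density

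$$\frac{\Pr\{\mathrm{Poi}(n/3)=n-k\}}{\Pr\{\mathrm{Poi}(n)=n\}}$$

with respect to the law of the Poisson points in $K$, where $k$ is the number of points. By Stirling's formula this is bounded by an absolute constant. So it suffices to treat the Poisson process.

Let $B_k(\theta)$ be the nested dyadic subcubes of $B_0$ containing $\theta$. Let $\pi_k\theta$ be the centre of $B_k(\theta)$ for $k\ge1$, and let $\pi_0\theta=\theta_0$. Put

$$\Delta_k=\operatorname{osc}_{B_k(\theta)}h,\qquad a_k=2^{1-k}Ar_{B_0},\qquad E_k=\{I:\Delta_l\le a_l\text{ for all }l<k\},$$

$$U_k=(h_{\pi_k\theta}-h_{\pi_{k-1}\theta})1_{E_k},\qquad V_k=\Delta_k1_{E_k\setminus E_{k+1}}.$$

Then $|h_\theta-\sum_{k\ge1}U_k|\le\sum_{k\ge0}V_k$, and $\Lambda V_k\le2\Lambda(\Delta_k-a_k/2)_+\le a_k$. Hence

$$|S^\circ(h_\theta)|\le\sum_{k\ge1}|S^\circ(U_k)|+\sum_{k\ge0}\big(|S^\circ(V_k)|+2a_k\big).$$

For $k\ge1$, both $U_k$ and $V_k$ are bounded by $2a_k$ and have $L^2$ norms at most $C_da_k$. As $\theta$ varies, each ranges over at most $2^{kd}$ functions. By Lemma 2.2, the expected supremum of the $k$th terms is at most $C_dka_k$. The function $V_0$ does not depend on $\theta$, and $E^*|S^\circ(V_0)|\le2a_0$. Summation gives the first bound.

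The second bound is trivial unless $Ar_{B_0}\le1/8$. In that case $\Lambda\{\Delta_0>1/4\}\le8Ar_{B_0}$. □

## 3. Rate and efficiency theorems

We begin with the rate that regularity alone guarantees.

**THEOREM 3.1.** *Let the family be regular at $\theta_0$. There are a neighbourhood $U$ of $\theta_0$ and a constant $C$ such that, almost surely, for all large $n$, every $\theta\in U$ with $R_n(\theta)\ge-\log n$ satisfies*

$$|\theta-\theta_0|\le C\sqrt{\log n/n}.$$

*Thus every strongly consistent MPS estimate has this rate almost surely. If $\Theta$ is compact and $\theta\mapsto s_\theta$ is one-to-one and Lipschitz, one may take $U=\Theta$, and consistency is automatic.*

PROOF. Let $Q$ be a continuous distribution that dominates a positive multiple of $P$. Let $\sigma(Q)$ be its Kolmogorov distance from $P$. Put $z=Q(I)/P(I)$ and $w=\sqrt z-1$.

Choose a half-line $K$ with $P(K)-Q(K)=\sigma(Q)$. By (2.2), $\Lambda(z1\{I\subset K\})\le nQ(K)$. The triangle inequality and (2.1) give

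$$\|w\|_2\ge\sqrt{nP(K)}-1-\sqrt{nQ(K)}\ge\tfrac12\sqrt n\,\sigma(Q)-1.$$

Thus $\|w\|_2^2\ge n\sigma(Q)^2/8-1$. Also $\Lambda(z-1)\le1$, by (2.1) and (2.2). Since $2w=z-1-w^2$, we get $\Lambda w\le1-n\sigma(Q)^2/16$. Apply (2.4) with $H=\sqrt z$, and condition on there being $n$ Poisson points. That event has probability at least $1/(e\sqrt n)$, so

$$E\exp\{\tfrac14S(\log z)\}\le5\sqrt n\,\exp\{-n\sigma(Q)^2/32\}.\tag{3.1}$$

Take $U$ bounded, with $s$ Lipschitz on $U$. Then $\{P_\theta:\theta\in U\}$ has an $n^{-5}$-net in total variation with $O(n^{5d})$ members. To each member $P'$ associate $Q=(nP'+P)/(n+1)$.

By the Borel–Cantelli lemma, eventually $P(I_j)\ge n^{-4}$ for all $j$. Each of the two end intervals then contributes at most $4\log n$ to $R_n(\theta)$. Furthermore $P_\theta(I_j)\le(1+1/n)Q(I_j)$ for the $Q$ associated with a net point nearest to $P_\theta$. Hence $R_n(\theta)\ge-\log n$ implies $S(\log z)\ge-10\log n$. By (3.1), the latter event has probability at most $5n^3\exp\{-n\sigma(Q)^2/32\}$.

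Sum over those $Q$ with $n\sigma(Q)^2\ge32(5d+5)\log n$, and apply the Borel–Cantelli lemma again. Since $|\sigma(P_\theta)-\sigma(Q)|\le2/n$, eventually $\sigma(P_\theta)\le C\sqrt{\log n/n}$ for all the $\theta$ in question.

Finally, with $\delta=\theta-\theta_0$,

$$\sigma(P_\theta)=\sup_x\Big|\int_{-\infty}^x\delta^T\psi\,dP\Big|+o(|\delta|).$$

The supremum is a norm in $\delta$, because $\Gamma$ is nonsingular. So $\sigma(P_\theta)\ge c|\delta|$ on $U$ if $U$ is small. Under the last hypothesis of the theorem, compactness extends this inequality to $\Theta$. □

The logarithm disappears under the following condition.

**CONDITION H.** $\|\dot s_\theta-\dot s_{\theta'}\|=o(|\theta-\theta'|^{\gamma_d})$ as $\theta,\theta'\to\theta_0$.

For $d\le4$ this adds nothing to regularity.

**THEOREM 3.2.** *If the family is regular at $\theta_0$ and satisfies Condition H, then every consistent MPS estimate is efficient at $\theta_0$.*

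PROOF. Let $\chi(z)=\log z$ for $z\ge1/2$, and $\chi(z)=2z-1-\log2$ for $0\le z<1/2$. Then $\chi\ge\log$ and $\chi'(z)=1/\max(z,1/2)$. The function $t\mapsto\chi(t^2)$ is Lipschitz with constant $3$. Write

$$\gamma=\gamma_d,\qquad\delta=\theta-\theta_0,\qquad u=\sqrt n\,\delta,\qquad\tilde R_n(\theta)=\sum_{j=1}^{n+1}\chi(z_\theta(I_j)).$$

We shall show that

$$\sup_{|u|\le\log n}\frac{|\tilde R_n(\theta)-u^TZ_n+\frac12u^T\Gamma u|}{1+|u|^2}=o_P(1),\tag{3.2}$$

$$\Pr\{\tilde R_n(\theta)=R_n(\theta)\text{ for all }|u|\le K\}\to1\quad\text{for each }K.\tag{3.3}$$

These two statements imply the theorem. By Theorem 3.1, $\hat u=\sqrt n(\hat\theta_n-\theta_0)$ satisfies $|\hat u|\le\log n$ with probability tending to one. Since $\tilde R_n(\hat\theta_n)\ge R_n(\hat\theta_n)\ge-c_n$, (3.2) gives $\hat u=O_P(1)$. Comparing $R_n$ at $\hat u$ and at $\tilde u=\Gamma^{-1}Z_n$ then gives $(\hat u-\tilde u)^T\Gamma(\hat u-\tilde u)=o_P(1)$.

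Fix $0<\eta<1/2$. Choose a step function $b:\mathbf R\to\mathbf R^d$ with finitely many jumps such that $P|b-\psi|^2\le\eta^2$. Let $b_\infty=\sup|b|$, and let $\bar b(I)$ be the $P$-average of $b$ over $I$. Put

$$h_\theta=\chi(z_\theta)-\delta^T\bar b,\qquad\mathcal J=\{I:\eta/n\le\tau\le\sqrt n\}.$$

Let $\Theta_i$ be the cube with centre $\theta_0$ and half-side $2^i/\sqrt n$, for $1\le2^i\le2\log n$. All parameters below lie in these cubes. Inequalities are asserted for $n$ large, depending on $\eta$ and $b$. Constants $C$ do not depend on $\eta$, $b$, $i$ or $n$; constants $C_\eta$ may also depend on $\eta$.

*Step 1: increments.* With $m(I)=\max\{P_\theta(I),P(I)/2\}$, we have

$$g_\theta(I):=\nabla_\theta\chi(z_\theta(I))=\frac1{m(I)}\int_I2s_\theta\dot s_\theta\,dx.$$

By continuity, $2\dot s_\theta=bs_\theta+e_\theta$ with $\|e_\theta\|\le2\eta$. Now $m(I)\ge P(I)/2$ and $|m(I)-P(I)|\le|P_\theta-P|(I)$. Therefore

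$$|g_\theta-\bar b|\le\sqrt2\,[e_\theta]+b_\infty\min\Big\{2,\ \frac{4|P_\theta-P|(I)}{P(I)}\Big\}.$$

By (2.2), the squared $L^2(\Lambda)$ norm of the last term is at most $8nb_\infty^2\int|f_\theta-f_0|=o(n)$. Using (2.3) and integrating along segments, we obtain

$$\|h_\theta-h_{\theta'}\|_2\le C\eta\sqrt n\,|\theta-\theta'|.\tag{3.4}$$

*Step 2: oscillations.* We claim that every cube $B\subset\Theta_i$ of side $r$ satisfies

$$\|1_{\mathcal J}\operatorname{osc}_Bh\|_*\le C\eta\,2^{i\gamma}\sqrt n\,r.\tag{3.5}$$

The linear part of $h$ contributes at most $\sqrt d\,b_\infty r$. So only $\chi(z_\theta)$ needs attention.

*Case $d\ge5$.* Put

$$\alpha=1+\gamma=\frac{2d}{d+4},\qquad p=\frac d\alpha=\frac{d+4}2.$$

Then $p\ge9/2$ and $1-2/p=\alpha/2$. By Condition H, the $\gamma$-Hölder constant $\varepsilon_n$ of $\dot s$ on the largest $\Theta_i$ tends to zero.

For a dyadic subcube $D$ of $B$ with centre $c(D)$, let $T_D(\theta)=s_{c(D)}+(\theta-c(D))^T\dot s_{c(D)}$. If $D$ has generation $k\ge1$ and parent $D'$, define the function of $x$

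$$e_D=|s_{c(D)}-T_{D'}(c(D))|+\operatorname{diam}(D)\,|\dot s_{c(D)}-\dot s_{c(D')}|.$$

Then $|T_D(\theta)-T_{D'}(\theta)|\le e_D$ pointwise for all $\theta\in D$, and $\|e_D\|\le C\varepsilon_n(2^{-k}r)^\alpha$. Along the cubes containing $\theta$, $T_D(\theta)\to s_\theta$ in $L^2$. Therefore

$$\tfrac13\operatorname{osc}_B\chi(z)\le\operatorname{osc}_B[s]\le\sqrt d\,r\,[\dot s_{c(B)}]+2\sum_{k\ge1}M_k,\tag{3.6}$$

where $M_k$ is the maximum of $[e_D]$ over the $2^{kd}$ cubes of generation $k$.

For $q=p\pm1/4$, (2.3) yields

$$\|1_{\mathcal J}M_k\|_q\le C_\eta\varepsilon_n2^{kd/q}n^{1-2/q}(2^{-k}r)^\alpha=C_\eta\varepsilon_n(\sqrt n\,r)^\alpha\Big(\frac{2^{kd}}{n^2}\Big)^{1/q-1/p}.$$

Use $q=p-1/4$ when $2^{kd}\le n^2$, and $q=p+1/4$ otherwise. Both resulting series are geometric, so

$$\sum_k\|1_{\mathcal J}M_k\|_*\le C_\eta\varepsilon_n(\sqrt n\,r)^\alpha\le C_\eta\varepsilon_n2^{i\gamma}\sqrt n\,r.$$

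For the first term on the right of (3.6), write

$$[\dot s_{c(B)}]\le b_\infty/2+[\dot s_0-bs_0/2]+[\dot s_{c(B)}-\dot s_0].$$

On $\mathcal J$, estimate these three terms in $L^\infty$, $L^2$ and $L^p$ respectively. By (2.3), their norms are at most $b_\infty$, $\eta\sqrt n$ and $C_\eta\varepsilon_n2^{i\gamma}\sqrt n$. Since $\varepsilon_n\to0$, (3.5) follows.

*Case $d\le4$.* Every $C^1$ function $G$ on $B$ satisfies

$$(\operatorname{osc}_BG)^4\le Cr^{4-d}\,\sup_B|\nabla G|\int_B|\nabla G|^3d\theta.\tag{3.7}$$

To see this, add dummy coordinates so that $d=4$. Then $G(\theta)$ differs from its mean over $B$ by at most $C\int_B|\nabla G(v)||\theta-v|^{-3}dv$ (Gilbarg and Trudinger (1983), Lemma 7.16). Split the integral at $|\theta-v|=t$, as in Hedberg (1972). Hölder's inequality bounds it by $Ct\sup|\nabla G|+Ct^{-1/3}(\int_B|\nabla G|^3)^{1/3}$. Minimizing over $t$ gives (3.7).

We need two bounds on $g_\theta$. The measure $|\dot s_0|^2dx$ is absolutely continuous with respect to $P$, and $P(I)\le n^{-1/2}$ on $\mathcal J$. Together with the continuity of $\dot s$, this gives numbers $\varepsilon_n\to0$ with

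$$|g_\theta|\le3[\dot s_\theta]\le\varepsilon_n\sqrt{n/\tau}\quad\text{on }\mathcal J.$$

Next let $\mu=P+P_\theta$, so that $m(I)\ge\mu(I)/3$. Then $|g_\theta(I)|$ is at most the $\mu$-average over $I$ of $6s_\theta|\dot s_\theta|/(f_0+f_\theta)$. This function has $L^2(\mu)$ norm at most $6\|\dot s_\theta\|$. Apply the Hardy–Littlewood maximal inequality after transforming $\mu$ to Lebesgue measure. It gives a function $M_\theta$ with $|g_\theta((x,y])|\le M_\theta(x)$ and $PM_\theta^2\le C$.

In the coordinates $(x,\tau)$ we have $d\Lambda\le nP(dx)\,d\tau$. Hence

$$\int_{\mathcal J}\sqrt{n/\tau}\,|g_\theta|^3d\Lambda\le n^{3/2}\iint_0^\infty\min\{M_\theta(x),\sqrt{n/\tau}\}^3\,\frac{d\tau}{\sqrt\tau}\,P(dx)=3n^2PM_\theta^2.$$

By (3.7) and Fubini's theorem, $\|1_{\mathcal J}\operatorname{osc}_B\chi(z)\|_4^4\le C\varepsilon_nn^2r^4$. This proves (3.5) in the second case.

*Step 3: fluctuations.* By (3.4), (3.5) and Lemma 2.3,

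$$E\sup_{\Theta_i}|S^\circ(1_{\mathcal J}h_\theta)|\le C\eta2^{i(1+\gamma)}.$$

Since $\gamma<1$, these bounds are summable after division by $4^i$. Thus

$$E\sup_{|u|\le\log n}\frac{|S^\circ(1_{\mathcal J}h_\theta)|}{1+|u|^2}\le C\eta.\tag{3.8}$$

With probability at least $1-\eta-o(1)$, all gaps of the sample belong to $\mathcal J$. Also $\Lambda(\mathcal J^c)\le\eta+ne^{-\sqrt n}\le1$. On that event, (3.4) gives

$$|S^\circ(h_\theta)-S^\circ(1_{\mathcal J}h_\theta)|=|\Lambda(1_{\mathcal J^c}h_\theta)|\le C\eta|u|.\tag{3.9}$$

*Step 4: the linear term.* We have $\bar b((x,y])=b(y)$ unless the interval contains a jump of $b$. The exceptional intervals have bounded $\Lambda$-measure, by Lemma 2.1. The $y$-marginal of $\Lambda$ differs from $nP$ by a measure of mass at most one. So, with errors depending only on $b$,

$$S(\bar b)=\sum_{j=1}^nb(X_j)+O(1),\qquad\Lambda\bar b=nPb+O(1),\qquad\Lambda(\bar b\bar b^T)=nP(bb^T)+O(1).\tag{3.10}$$

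It follows that

$$E|n^{-1/2}S^\circ(\bar b)-Z_n|\le2\eta.\tag{3.11}$$

*Step 5: the mean.* Write $s_\theta=s_0(1+\delta^Tb/2)+\tilde e_\theta$, where $\|\tilde e_\theta\|\le\eta|\delta|$. Put $w=\sqrt{z_\theta}-1$ and $v=\delta^T\bar b/2$. For every interval of positive probability,

$$|w-v|\le[\tilde e_\theta]+Cb_\infty^2|\delta|^2.\tag{3.12}$$

Hence $\|w-v\|_2\le2\eta|u|$. By (3.10), $|\Lambda w^2-\frac14u^T\Gamma u|\le C\eta|u|^2$.

The function $\varphi(z)=z-1-\chi(z)$ satisfies

$$|\varphi(z_\theta)-2w^2|\le Cw^2\min(1,|w|)\le C\{|v|^3+(w-v)^2\}.$$

As $v\to0$ uniformly, we conclude that $|\Lambda\varphi(z_\theta)-\frac12u^T\Gamma u|\le C\eta|u|^2$.

Next let $\nu(\xi)=n-\int1\{\xi\in I\}P(I)^{-1}d\Lambda$. By (2.1) and (2.2), $0\le\nu\le n$ and $P\nu\le1$. Thus $y:=\|\sqrt\nu(s_\theta-s_0)\|\le b_\infty|\delta|+\eta|u|\le2\eta|u|$, and

$$|\Lambda(z_\theta-1)|=\Big|\int\nu(f_\theta-f_0)\,dx\Big|\le2y+y^2.$$

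Altogether,

$$|\Lambda\chi(z_\theta)+\tfrac12u^T\Gamma u|\le C\eta(1+|u|^2).\tag{3.13}$$

*Step 6: conclusion.* For $j=1$ and $j=n+1$, (3.12) gives

$$|\chi(z_\theta(I_j))|\le o(1)+3\eta|u|\,\tau(I_j)^{-1/2},\tag{3.14}$$

and $\tau(I_j)^{-1/2}$ is tight. The other intervals contribute

$$S(\chi(z_\theta))=S^\circ(h_\theta)+\delta^TS^\circ(\bar b)+\Lambda\chi(z_\theta).$$

Combine (3.8), (3.9), (3.11), (3.13) and (3.14). Letting $n\to\infty$ and then $\eta\to0$ proves (3.2).

For (3.3), apply the second bound of Lemma 2.3 on a fixed $\Theta_i$ containing $\{|u|\le K\}$. Use also (3.14) and the fact that $\delta^T\bar b\to0$ uniformly. Letting $n\to\infty$ and then $\eta\to0$, we find that with probability tending to one, $|\chi(z_\theta(I_j))|\le1/2<\log2$ for all $j$ and all $|u|\le K$. On this event every $z_\theta(I_j)$ exceeds $1/2$, so $\tilde R_n=R_n$. □

**COROLLARY 3.1.** *Let a family of unimodal densities be regular at $\theta_0$, and suppose that $f_\theta\to f_{\theta_0}$ in $L^1$ implies $\theta\to\theta_0$. Then every MPS estimate has error $O(\sqrt{\log n/n})$ almost surely. It is efficient if Condition H holds, and in particular, for any $d$, if $\dot s$ is Lipschitz near $\theta_0$.*

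PROOF. By Theorem 4.1 of Shao and Hahn (1999), $f_{\hat\theta_n}\to f_{\theta_0}$ in $L^1$ almost surely. Apply Theorems 3.1 and 3.2, and note that $\gamma_d<1$. □

## 4. Lower bounds for unimodal distributions

In this section $d\ge5$ and $\Theta=[0,1]^d$. All densities are supported on $[0,d+2]$, where they have the form $f_\theta=q_\theta/\int q_\theta$ with $q_\theta=e^{a_\theta}\ge1$. We first describe the family that will be perturbed.

*Example 4.1.* (A staircase family) Let

$$a_\theta^0(x)=\sum_{i=1}^d\theta_i1_{[0,i+1]}(x).$$

Then

$$\theta_i=\log\frac{P_\theta(i,i+1]}{P_\theta(i+1,i+2]},\qquad1\le i\le d.\tag{4.1}$$

This identity survives any modification of $a_\theta^0$ on $[0,1]$, and it expresses $\theta$ as a smooth function of $s_\theta\in L^2$. Every such modified family is therefore identifiable. It has nonsingular information wherever $s$ is differentiable. □

Call a family a *step family* if there is a fixed finite partition of $[0,d+2]$ into intervals, called cells, such that $a_\theta$ is constant on the interior of each cell, with values smooth in $\theta\in\Theta$.

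**LEMMA 4.1.** *In a step family the following statements hold uniformly in the true value $\theta_0\in\Theta$.*

(i) $\sup_\theta R_n(\theta)=O_P(1)$.

(ii) *Uniformly in $\delta=\theta-\theta_0$,*
$$R_n(\theta)=-\tfrac n2\,\delta^T\Gamma\delta+O(n|\delta|^3)+(1+\sqrt n|\delta|)\,O_P(1).$$

(iii) *If $G$ is the length of the shortest gap within a given cell, then $n^2G$ and $(n^2G)^{-1}$ are $O_P(1)$.*

PROOF. Let $p_l(\theta)$ be the cell probabilities and $N_l$ the cell counts. All likelihood ratios are bounded above and below, and only boundedly many $I_j$ fail to lie inside a cell. Hence

$$R_n(\theta)=\sum_lN_l\log\frac{p_l(\theta)}{p_l(\theta_0)}+O(1).$$

The sum is at most $\sum_lN_l\log\{N_l/(np_l(\theta_0))\}$. This is at most Pearson's statistic, whose mean is bounded, and (i) follows. For (ii), substitute $N_l=np_l(\theta_0)+O_P(\sqrt n)$ and expand in $\delta$.

Given $N_l=M$, the ratio of $G$ to the length of the cell exceeds $t$ with probability $(1-(M-1)t)_+^M$. This gives (iii). □

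**THEOREM 4.1.** *Let $d\ge5$ and $0<\gamma<(d-4)/(d+4)$. There is an identifiable family $\{f_\theta:\theta\in[0,1]^d\}$ of unimodal densities, with a common support, that has the following properties.*

(i) *It is regular at every interior point, and $\dot s$ is $\gamma$-Hölder on $\Theta$.*

(ii) *There is a function $M$ with $\sup_\theta P_\theta M^2<\infty$ such that, for $x$ outside a fixed null subset of the support,*
$$|\log f_\theta(x)-\log f_{\theta'}(x)|\le M(x)|\theta-\theta'|\quad\text{for all }\theta,\theta'.$$
*The MLE is efficient at every interior point.*

(iii) *There is $c>0$ such that, for Lebesgue almost every $\theta_0$, there is a nonrandom sequence of sample sizes along which every MPS estimate eventually satisfies*
$$|\hat\theta_n-\theta_0|\ge c\sqrt{\log n/n}\qquad P_{\theta_0}\text{-almost surely}.$$

PROOF. Fix $\varepsilon$ with

$$0<\varepsilon<1-\frac{(1+\gamma)(d+4)}{2d}.\tag{4.2}$$

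This is possible because $\gamma<\gamma_d$, and it forces $\varepsilon<1/2$. A constant $\kappa>0$, depending only on $d$ and $\varepsilon$, is chosen below.

Fix a smooth function $0\le\beta\le1$ that has compact support in the open unit cube and equals one at its centre. Let $\beta_D$ be its translated and rescaled copy on a cube $D$.

Starting from Example 4.1, we construct step families $a^0\le a^1\le\cdots$. A superscript $k$ refers to the $k$th family, and $[0,1]$ is taken to be a union of cells in each. Stage $k$ is designed for one sample size $n=n_k$, a large power of $4$. Within stage $k$, limits are taken as $n\to\infty$ with the earlier stages fixed, and $O(\cdot)$ may depend on those stages. Put

$$L=\kappa\sqrt{\frac{\log n}n},\qquad m=n^{-2+2\varepsilon},\qquad w=n^{-d-2},\qquad\lambda=\log\frac mw.$$

Let $\rho$ be the largest power of $2$ for which $N:=(n^{-1/2}/\rho)^d\ge2n^2\log n$. Thus $\rho$ is of order $n^{-(d+4)/(2d)}(\log n)^{-1/d}$, and (4.2) gives

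$$\sqrt m\,(\lambda/\rho)^{1+\gamma}\to0.\tag{4.3}$$

For each point of $L\mathbf Z^d\cap\Theta$, choose a closed dyadic cube in $\Theta$ of side $n^{-1/2}$ that contains it. Call these cubes *blocks*. They are disjoint for large $n$. Let $A_k$ be their union. Divide each block into $N$ cubes of side $\rho$, the *cubes of stage $k$*. We require the blocks to be smaller than all cubes of earlier stages.

Each cube $D$ of stage $k$ receives an interval $J_D\subset[0,1]$ as follows. The *host* of a block is $J_{D'}$, where $D'$ is the smallest cube of an earlier stage containing the block. If there is no such cube, the host is $[0,1]$. Divide the host into $N$ equal parts, and match these with the $N$ cubes of the block. Let $J_D$ be the closed interval of length $w$ centred in the part matched with $D$. It fits inside that part when $n$ is large. Define

$$a_\theta^k=a_\theta^{k-1}+\lambda\sum_{D\text{ of stage }k}\beta_D(\theta)1_{J_D}.\tag{4.4}$$

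For each $\theta$, at most one term of this sum is nonzero. Let $W_k$ be the union of the intervals $J_D$ of stage $k$. Its length is at most $\rho^{-d}w\le n^{-2}$ for large $n$.

Since $we^\lambda=m$, the derivatives of order $j=0,1,2$ of the $L^2$-valued map $\theta\mapsto\sqrt{q_\theta^k}-\sqrt{q_\theta^{k-1}}$ are $O(\sqrt m(\lambda/\rho)^j)$. By interpolation, its $C^{1,\gamma}$ norm is $O(\sqrt m(\lambda/\rho)^{1+\gamma})$. Also $\int(q_\theta^k-q_\theta^{k-1})$ and $\int_{W_k}q_\theta^k$ are $O(m)$. By (4.3), all sufficiently large $n_k$ satisfy the following, where $n_0=1$:

$$\big\|\sqrt{q^k}-\sqrt{q^{k-1}}\big\|_{C^{1,\gamma}(\Theta;L^2)}\le2^{-k},\tag{4.5}$$

$$\sup_\theta\int(q_\theta^k-q_\theta^{k-1})\le2^{-k}n_{k-1}^{-6},\tag{4.6}$$

$$(\lambda_k/\rho_k)^2\Big(\sup_\theta\int_{W_k}q_\theta^k+n_k^{-6}\Big)\le4^{-k}.\tag{4.7}$$

By (4.5), the information matrices of all the families $a^k$ have norm at most a constant $C_0$ that depends only on $d$. We choose $\kappa$ so that $2dC_0\kappa^2\le\varepsilon/2$.

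The last requirement on $n_k$ comes from the next lemma. Let $\ell^k(\theta)=\sum_j\log P_\theta^k(I_j)$.

**LEMMA 4.2.** *If $n=n_k$ is sufficiently large, then for every $\theta_0\in\Theta$ a sample of size $n$ from $P_{\theta_0}^k$ has the following two properties with probability at least $1-2^{-k}$. All the intervals $I_j\cap[0,d+2]$ have length at least $n^{-4}$, and*

$$\max_{A_k}\ell^k\ge\sup_{\Theta\setminus A_k}\ell^k+\varepsilon\log n.\tag{4.8}$$

PROOF. The total variation distance between $P_{\theta_0}^k$ and $P_{\theta_0}^{k-1}$ is $O(m)=o(1/n)$. We may therefore draw the sample from $P^{k-1}_{\theta_0}$, a member of a fixed step family. All estimates below are uniform in $\theta_0$. The first property fails with probability $O(n^{-2})$.

Choose a block all of whose points are within $2\sqrt d\,L$ of $\theta_0$. Its host contains a cell of the family $a^{k-1}$. By Lemma 4.1(iii), with probability tending to one, this cell contains a gap $I^*$ of length between $(n^2\log n)^{-1}$ and $n^{-2}\log n$. The parts of the host have length at most $(2n^2\log n)^{-1}$. So $I^*$ contains a whole part, and hence contains $J_D$ for some cube $D$ of the block.

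Let $\theta^*$ be the centre of $D$. Then $P_{\theta^*}^k(I^*)$ is at least a constant multiple of $m$, whereas $P_{\theta^*}^{k-1}(I^*)=O(n^{-2}\log n)$. The change of normalizing constant lowers each of the other $n$ terms of $\ell^{k-1}(\theta^*)$ by at most $O(m)$. Therefore

$$\ell^k(\theta^*)\ge\ell^{k-1}(\theta^*)+(2\varepsilon-o(1))\log n.$$

By Lemma 4.1(ii) and the choice of $\kappa$,

$$\ell^{k-1}(\theta^*)\ge\ell^{k-1}(\theta_0)-(\varepsilon/2+o_P(1))\log n.$$

Outside $A_k$, Lemma 4.1(i) gives $\ell^k=\ell^{k-1}\le\ell^{k-1}(\theta_0)+O_P(1)$. These three estimates prove (4.8) with probability tending to one. □

COMPLETION OF THE PROOF OF THEOREM 4.1. Choose $n_1<n_2<\cdots$ successively so that all the above requirements hold. Let $a_\theta=\lim_ka_\theta^k$. Since $\sum|W_k|<\infty$, almost every $x$ is affected by only finitely many stages. By (4.6),

$$\sup_\theta\int(q_\theta-q_\theta^k)\le n_k^{-6}.\tag{4.9}$$

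For fixed $\theta$, the cubes $D$ with $\beta_D(\theta)>0$ are dyadic and share an interior point, so they are nested. The rule for hosts shows, by induction on the stage, that their intervals $J_D$ are nested too. Thus $a_\theta$ is a sum of nonnegative multiples of indicators of nested compact intervals. Hence $f_\theta$ is unimodal.

Property (i) follows from (4.5), (4.9) and (4.1).

For (ii), note that $\log\int q_\theta$ is Lipschitz, by (4.5). By (4.4), we may take

$$M=C+C\sum_k(\lambda_k/\rho_k)1_{W_k}.$$

By (4.7) and (4.9), the $k$th summand has $L^2(P_\theta)$ norm at most $2^{-k}$ for every $\theta$. The log likelihood ratios are continuous in $\theta$ and dominated by $\sqrt d\,M$. The family is identifiable and $\Theta$ is compact, so the MLE is consistent by Wald's argument.

Theorem 5.39 of van der Vaart (1998) states that a consistent MLE is efficient at an interior point under three conditions: differentiability in quadratic mean, nonsingular information, and a local Lipschitz bound on $\log f_\theta$ with a square integrable constant. All three hold here, and (ii) follows.

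For (iii), let $\ell(\theta)=\sum_j\log P_\theta(I_j)$. On the event of Lemma 4.2, (4.9) and $q^k\ge1$ give $\sup_\theta|\ell-\ell^k|\le C/n_k$, with $C$ an absolute constant. By (4.9) again, samples of size $n_k$ from $P_{\theta_0}$ and from $P_{\theta_0}^k$ have laws within $n_k^{-5}$ in total variation. So (4.8) and the Borel–Cantelli lemma show that, for every $\theta_0$,

$$\hat\theta_{n_k}\in A_k\quad\text{for all large }k,\qquad P_{\theta_0}\text{-almost surely}.\tag{4.10}$$

Fix $k_0$, and consider the set of $t\in[0,1]$ that lie within $L_k/4$ of $L_k\mathbf Z$ for all $k\ge k_0$. Since $L_k\to0$, this set occupies at most half of any interval. By the Lebesgue density theorem it is null.

Hence, for almost every $\theta_0$, the first coordinate of $\theta_0$ is at distance at least $L_k/4$ from $L_k\mathbf Z$ for infinitely many $k$. For all large such $k$, (4.10) gives

$$|\hat\theta_{n_k}-\theta_0|\ge L_k/4-n_k^{-1/2}\ge L_k/5.$$

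This is (iii), with $c=\kappa/5$. □

*Remark 4.1.* Theorem 3.1 applies to this family with $U=\Theta$. Thus, at almost every $\theta_0$,

$$0<c\le\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\;|\hat\theta_n-\theta_0|<\infty\quad\text{a.s.}$$

The rate in Corollary 3.1 therefore cannot be improved when $d\ge5$. Because the subsequence in (iii) is nonrandom, $\sqrt n(\hat\theta_n-\theta_0)$ is not tight. Exact maximizers of the product of spacings exist here, since the product is continuous on a compact set, and the lower bound applies to them.

It remains to consider the critical exponent itself.

**THEOREM 4.2.** *Let $d\ge5$. There is an identifiable family of unimodal densities indexed by $[0,1]^d$, regular at every interior point and with $\dot s$ Hölder of order $\gamma_d$, in which every MPS estimate is strongly consistent but none is efficient at the centre $\theta_0$. Thus $o$ cannot be replaced by $O$ in Condition H.*

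PROOF. Let $\Gamma$ and $R_n^0$ be the information at $\theta_0$ and the criterion (1.1) for the staircase family. Choose $T\ge1$ so that $N(0,\Gamma^{-1})$ gives mass more than $0.9$ to $\{|u|<T\}$. Let

$$B(n)=\theta_0+n^{-1/2}[T,T+1]^d.$$

By Lemma 4.1, there is $K\ge1$ such that, for large $n$, the following all hold with probability at least $0.8$:

- $R_n^0\le K$ on $\Theta$;
- $R_n^0\ge-K$ on $B(n)$;
- the shortest gap $I^*$ in $[0,1]$ has length between $2/(Kn^2)$ and $K/n^2$.

Put $\lambda=2K+\log(2^dK^2)+2$. Take $n_k$ increasing so fast that the blocks $B(n_k)$ are disjoint subsets of $\Theta$. For $n=n_k$, divide $B(n)$ into $N$ equal cubes $D$, where $Kn^2\le N\le2^dKn^2$. Divide $[0,1]$ into $N$ equal intervals $J_D$, one for each cube. Summing over all $k$ and $D$, set

$$a_\theta=a_\theta^0+\lambda\sum\beta_D(\theta)1_{J_D}.$$

At most one term is nonzero for each $\theta$, so the densities are unimodal.

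A cube $D$ has side $\rho=n^{-1/2}N^{-1/d}$, and $N^{-1/2}$ is of exact order $\rho^{1+\gamma_d}$. Thus $\sqrt{q_\theta}-\sqrt{q_\theta^0}$ is a sum of smooth $L^2$-valued functions of $\theta$ with disjoint supports, and the one belonging to $D$ has derivatives $O(\rho^{1+\gamma_d-j})$ of order $j=0,1,2$. The sum converges in $C^1$. The first derivatives of its terms have uniformly bounded $\gamma_d$-Hölder constants, and any pair of parameter values involves at most two terms. So $\dot s$ is $\gamma_d$-Hölder.

The perturbation and its derivative vanish at $\theta_0$, so $P_{\theta_0}$ and $\Gamma$ are unchanged. Regularity and strong consistency follow from (4.1) and Theorem 3.1.

Let $n=n_k$. If the sequence grows fast enough, the later blocks add mass at most $n^{-6}$. As in the preceding proof, they change $R_n$ by $o_P(1)$, uniformly in $\theta$. The ball $\{\sqrt n|\theta-\theta_0|<T\}$ misses $B(n_1),\dots,B(n_k)$. On the event above, therefore, $R_n\le K+o_P(1)$ throughout this ball.

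On the same event, $I^*$ contains $J_D$ for some $D\subset B(n)$. At the centre of $D$,

$$R_n\ge-K+\log\frac{e^\lambda|J_D|}{|I^*|}-o_P(1)\ge K+2-o_P(1).$$

Hence $\liminf_k\Pr\{\sqrt{n_k}\,|\hat\theta_{n_k}-\theta_0|\ge T\}\ge0.8$. For an efficient estimate the limit would be less than $0.1$. □

*Remark 4.2.* For $d\ge5$, Theorems 3.2 and 4.2 show that Hölder continuity of $\dot s$ of order $\gamma\in(0,1]$ guarantees efficiency of consistent MPS estimates in all regular families if and only if $\gamma>(d-4)/(d+4)$. Restricting to unimodal families leaves this threshold unchanged.
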